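# Authentication against Causal Adversaries: Deterministic Codes Can Need Tower-Type Blocklengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the authentication error of deterministic codes can decay on an arbitrarily varying channel whose adversary sees past outputs. The error is averaged over a uniform message. Bakshi, Prabhakaran, Dey and Kosut state that this error is bounded away from zero on every *I-overwritable* channel. We show that the statement is false. The best lower bound valid for all such channels has order $1/n$, and the bit-flip channel attains it at every rate in $(0,1)$. Our main result is that the error can also vanish extremely slowly. For every $k\ge1$ we construct an I-overwritable channel with $k+2$ inputs on which the optimal error at every rate in $(0,1)$ is $\Theta(1/\log^{(k)}n)$, with or without encoder feedback. Here $\log^{(k)}$ is the $k$-fold iterated logarithm. The lower bound covers all deterministic codes with at least two messages. On this channel, a small error $\epsilon$ therefore requires a blocklength $k$-fold exponential in $1/\epsilon$, although a stochastic code can send a bit in $O(k\log(1/\epsilon))$ uses.

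## I. Introduction

A receiver that authenticates may give up when an adversary interferes, but it must not accept a wrong message. Kosut and Kliewer [2] posed this problem for arbitrarily varying channels (AVCs) and solved it for oblivious adversaries. Work on better-informed adversaries led to the conditions of I-overwritability [3] and distribution-overwritability [4].

Bakshi, Prabhakaran, Dey and Kosut [1] treat an adversary that sees past channel outputs. They state that the deterministic capacity is zero exactly when the channel is I-overwritable [1, Thm. 7]. The converse is quantitative: on such a channel, every deterministic code is claimed to have error at least a constant depending only on the output alphabet [1, Prop. 11].

*This work:* We determine how much of that converse holds in general. A deterministic code can keep its message unpredictable until a single symbol reveals it to the adversary and the receiver at once. This can defeat the attack of [1]. We then exhibit channels on which protecting that symbol is possible but takes a tower of exponentials in time.

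*Main results and organization:* For deterministic codes with at least two messages, under average error, we prove the following.

(i) For every $k\ge1$, there is an I-overwritable channel $W_k$ with optimal error $\Theta(1/\log^{(k)}n)$ at every rate in $(0,1)$. The constant in the lower bound does not depend on $k$ (Theorem 3).

(ii) On every I-overwritable channel the error is $\Omega(1/n)$. The bit-flip channel attains this order at every rate in $(0,1)$ (Theorem 6).

(iii) A constant lower bound does hold on I-overwritable channels whose no-adversary output distributions all have the same support (Theorem 6).

Both (i) and (ii) contradict [1, Thm. 7]. Remark 7 locates the faulty step.

**Table I.** Optimal error of deterministic codes at a fixed rate in $(0,1)$.

| Channel | Error | Result |
|---|---|---|
| Any I-overwritable channel | $\Omega(1/n)$ | Thm. 6(a) |
| Bit-flip channel | $\Theta(1/n)$ | Thm. 6(c) |
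| $W_k$ | $\Theta(1/\log^{(k)}n)$ | Thm. 3 |
| I-overwritable, common support | $\Theta(1)$ | Thm. 6(b) |

The model is in Section II and the statements are in Section III. Section IV proves the lower bound for $W_k$, and Sections V and VI match it. The appendices prove Theorem 6.

*Other related work:* Dey, Jaggi, Langberg and Sarwate [5] attack deterministic codes with a one-step-delayed erasing adversary by following the set of messages consistent with the past. We follow the same sets, and we finish with the overwrite phase of [1]. Sampling coordinates to turn Hamming closeness into equality is the idea behind the hash of Indyk and Motwani [6].

Our codes send an unprotected payload followed by a tag, as in [1], [4], [7]. They use the uniform message in place of encoder randomness, as weak algebraic manipulation detection codes do [8]. The labelling in Section V resembles the one in the stepping-up lemma of Ramsey theory [9].

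Iterated logarithms also occur in multi-round authentication [10], [11]. There they measure the compression of a long message, and the cost of error $\epsilon$ remains logarithmic in $1/\epsilon$. Here they govern the error itself.

## II. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $y^t=(y_1,\dots,y_t)$. Logarithms are binary. Define
$$\ell_0(x)=x,\quad \ell_j(x)=\max\{1,\log\ell_{j-1}(x)\},\qquad \mathrm{tow}_0(x)=x,\quad \mathrm{tow}_j(x)=2^{\mathrm{tow}_{j-1}(x)}.$$
Thus $\ell_k(n)=\log^{(k)}n$ for large $n$.

### B. Channel and adversary

The model is that of [1]. A memoryless channel $W(y|x,s)$ has finite alphabets $\mathscr X,\mathscr S,\mathscr Y$ and a no-adversary state $s_0$. The adversary knows the code. It chooses $S_t$ from $(S^{t-1},Y^{t-1})$ and private coins, and it is not told the message.

### C. Codes and error metric

The message $M$ is uniform on $[N]$. A deterministic $(N,n)$ feedback code sends $X_t=f_t(M,Y^{t-1})$ and decodes $\hat M=\phi(Y^n)\in[N]\cup\{\mathsf{REJECT}\}$. Without feedback, $f_t$ depends only on $M$. The authentication error is $\varepsilon=\epsilon_0+\epsilon_1$, where
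$$\epsilon_0=\Pr(\hat M\ne M\mid\text{no adversary}),\qquad \epsilon_1=\sup_{\text{adversaries}}\Pr\big(\hat M\notin\{M,\mathsf{REJECT}\}\big).$$
We call the event defining $\epsilon_1$ a *forgery*. For $\bullet\in\{\mathrm{fb},\text{no-fb}\}$, let $\varepsilon^\bullet(n,R)$ be the least error of a deterministic $(\lceil2^{nR}\rceil,n)$ code in that class.

## III. Main results

### A. The channels

**Definition 1 (I-overwritable [3]).** A channel is I-overwritable if every pair $x,x'\in\mathscr X$ admits a distribution $\mathsf Q$ on $\mathscr S$ with $\sum_s\mathsf Q(s)W(\cdot|x,s)=W(\cdot|x',s_0)$.

The *bit-flip channel* $Y=X\oplus S$, with binary alphabets and $s_0=0$, is I-overwritable.

**Definition 2 (The channel $W_k$).** Fix $k\ge1$. The inputs are a *pulse* $\star$ and the *labels* $0,\dots,k$. We identify them with the elements of $\mathbb Z_{k+2}$.

On input $x$, the channel draws $Z\sim U(\cdot|x)$. Here $U(\star|\star)=1$. A label is kept with probability $15/16$ and becomes each other label with probability $1/(16k)$.

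The output is a pair $(B,V)\in\{0,1,\bot\}\times\mathbb Z_{k+2}$. Under $s_0$, we have $B=\mathbf 1\{x=\star\}$ and $V$ is independent and uniform. Every other state is a pair $(a,u)$ of an *action* $a$ and a *pad* $u\in\mathbb Z_{k+2}$. It gives $V=Z+u$ and the following value of $B$.

| Action $a$ | Output $B$ |
|---|---|
| $\mathsf{pass}$ | $\mathbf 1\{x=\star\}$ |
| $\mathsf{set}$ | $1$ |
| $\mathsf{clear}_i$, for a label $i$ | $\bot$ if $x=i$, and $0$ otherwise |

Under $s_0$, the channel carries one noiseless bit. With a uniform pad, the adversary reads $Z$ after each slot while $V$ stays uniform. It can also hide a pulse, but to try this it must name a label, and it is exposed if that label was sent.

The channel is I-overwritable: use a uniform pad with $\mathsf{set}$, or with $\mathsf{clear}_i$ for some $i\ne x$. For distinct labels $x,x'$ and all $z$,
$$U(z|x)\le\lambda\,U(z|x'),\qquad\lambda:=15k,\tag{1}$$
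and
$$\sum_z\sqrt{U(z|x)U(z|x')}=\frac{\sqrt{15}}{8\sqrt k}+\frac{k-1}{16k}\le\frac12.\tag{2}$$

### B. Optimal error and blocklength

**Theorem 3 (Iterated-logarithmic error).** Fix $k\ge1$ and consider $W_k$.

(a) Every deterministic $(N,n)$ feedback code with $N\ge2$ has $\varepsilon\ge2^{-24}/\ell_k(n)$.

(b) For every $R\in(0,1)$, both $\varepsilon^{\mathrm{fb}}(n,R)$ and $\varepsilon^{\text{no-fb}}(n,R)$ are $\Theta(1/\ell_k(n))$ as $n\to\infty$.

In particular, the deterministic authentication capacity of $W_k$ is one bit.

**Corollary 4 (Blocklength).** Let $n^*(\epsilon)$ be the least blocklength of a deterministic code for $W_k$ with at least two messages and error at most $\epsilon$. With or without feedback, for $0<\epsilon<2^{-24}$,
$$\mathrm{tow}_k\big(2^{-24}/\epsilon\big)\le n^*(\epsilon)\le\mathrm{tow}_k\big(6\log(60k)/\epsilon\big).$$

**Remark 5 (Stochastic codes).** To send one bit over $W_k$ with $n$ even, let the bit select one half of the block. Fill that half with label $0$, and fill the other half with independent uniform inputs. Decode to the unique half in which $B$ is identically zero, and reject if there is no such unique half. Under any state, a uniform input gives $B=0$ with probability at most $1-1/(k+2)$. Hence $\varepsilon\le2e^{-n/(2k+4)}$.

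**Theorem 6 (The general converse).** Let $W$ be I-overwritable.

(a) Every deterministic $(N,n)$ feedback code with $N\ge2$ has $\varepsilon\ge1/(24|\mathscr Y|n)$.

(b) If $W(y|x,s_0)\le\Lambda W(y|x',s_0)$ for all $x,x',y$, then every such code has $\varepsilon\ge1/(8\Lambda)$.

(c) On the bit-flip channel, $\varepsilon^{\mathrm{fb}}(n,R)$ and $\varepsilon^{\text{no-fb}}(n,R)$ are $\Theta(1/n)$ for every $R\in(0,1)$.

**Remark 7 (Relation to [1]).** Lemma 10 of [1] concerns the first time $T_\gamma$ at which the sum of the squared posterior probabilities exceeds a small constant $\gamma$. It asserts that the sum is then usually at most $1/2$. The proof takes a bound that holds conditionally on $Y^{t-1}$ and applies it conditionally on $\{T_\gamma=t\}$. That event also depends on $Y_t$.

The assertion fails for the $n$ words of weight one on a noiseless binary channel. The sum equals $1/(n-t)$ before the pulse and $1$ from the pulse onward. So it crosses $\gamma$ by jumping to $1$, with probability tending to one.

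The zero-capacity conclusion of [1] for stochastic codes remains true, because it needs no waiting. Distribution-overwritability means that any input *distribution* can be made to look like any input $x'$ under $s_0$. The adversary can therefore draw a uniform decoy at time zero and simulate its encoder. At each step it overwrites using the conditional law of $X_t$ given its own view. The decoy and the output then have the no-adversary joint law, which gives $\varepsilon\ge1-1/N$.

## IV. The hide-and-overwrite attack

This section proves Theorem 3(a). Fix a deterministic feedback code for $W_k$ with $N\ge2$. We may assume $\epsilon_0\le1/16$.

The adversary aims to hide the symbol that identifies the message. It does not know when that symbol will come, so it must try at many times without being exposed. The main step is to find, at most of these times, a label that is safe to name.

### A. The code tree

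Our adversaries use independent uniform pads and recover each $Z_t$. Their actions depend only on past values of $B,V,Z$ and on further coins. Given the message, the noise in $U$, these coins and $V^{t-1}$, the symbol $V_t$ is uniform. Thus $V^n$ is uniform and independent of the message, noise and coins. We condition on $V^n=v$ and average over $v$ at the end.

Let $x(m)$ and $b(m)$ be the input sequence and the $B$-sequence of message $m$ when there is no adversary. The prefix $x^t(m)$ depends on $v$ only through $v^{t-1}$. The adversary can therefore compute it before slot $t$.

A *node* is a binary string $w$ for which
$$\mathscr M_w=\{m: w\text{ is a prefix of }b(m)\}$$
is nonempty. When discussing a node $w$, we put $t=|w|+1$.

A message $m\in\mathscr M_w$ *exits* at $w$ if $|w|<n$, $|\mathscr M_w|\ge2$, and no other member of $\mathscr M_w$ has the same value of $b_t$. It exits *by a pulse* if $b_t(m)=1$, and *by silence* otherwise. Each message exits at most once.

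The adversary *captures* $M$ if the outputs follow $b(M)$ up to its exit node $w$ and the next output is $B_t=1-b_t(M)$. Since $Z_t$ reveals $b_t(M)$, the adversary then knows $M$, and hence every later input. It picks a uniform decoy $\tilde m\in\mathscr M_w\setminus\{M\}$ and forces the remaining outputs to follow $b(\tilde m)$. The receiver sees exactly $(b(\tilde m),v)$.

Call $m$ *bad* if $\phi(b(m),v)\ne m$. Call it *sound* if, at every prefix $w$ of $b(m)$, less than a quarter of $\mathscr M_w$ is bad.

**Lemma 8.** The message is sound with probability at least $1-4\epsilon_0$. Every sound message exits, and its capture produces a forgery with probability at least $1/2$.

*Proof.* Consider the nodes at which at least a quarter of the messages are bad. Those that are minimal in the prefix order have disjoint message sets, and these sets cover the unsound messages. So there are at most four times as many unsound messages as bad ones. Averaging over $v$ gives the first claim.

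A node of length $n$ contains at most one message that is not bad. A sound message is therefore alone at its last node. It is not alone at the root, so it exits at some $w$. The decoy is then bad with probability less than $(|\mathscr M_w|/4)/(|\mathscr M_w|-1)\le1/2$. ∎

### B. Finding a safe label

A *pulse node* is a node $w$ at which some message, denoted $m_w$, exits by a pulse. There are at most $N$ pulse nodes.

For $m\in\mathscr M_w$, let $d_w(m)$ be the Hamming distance between $x^{t-1}(m)$ and $x^{t-1}(m_w)$. These strings have their pulses in the same places, so they differ only in labels. For a label $i$, put
$$\nu_w(i,r)=\big|\{m\in\mathscr M_w: x_t(m)=i,\ d_w(m)\le r\}\big|.$$
Call $w$ *$(r,L)$-split* if $\nu_w(i,r)\ge L$ for two different labels $i$.

**Lemma 9 (Splitting).** For $r\ge1$ and $L>0$, at most $32rN/L$ pulse nodes are $(r,L)$-split.

*Proof.* Form $I\subseteq[n]$ by including each slot independently with probability $p=1/(8r)$. Define the *reduced word* of $m$ to have symbol $x_t(m)$ at slots $t\in I$ and symbol $b_t(m)$ elsewhere.

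Call a string *heavy* if it is a prefix of the reduced words of at least $L/2$ messages. The heavy strings form a rooted tree, and its leaves correspond to disjoint sets of messages. The tree therefore has at most $2N/L$ leaves, and at most $2N/L$ vertices with two or more children.

Now fix a split node $w$. Take the two sets of messages, each of size at least $L$, that witness the split. A member of either set differs from $m_w$ somewhere in $I\cap[t-1]$ with probability at most $pr=1/8$. By Markov's inequality, more than half of a given set differs there with probability at most $1/4$.

The event $t\in I$ is independent of $I\cap[t-1]$. So with probability at least $p/2$, we have $t\in I$ and at least half of each set agrees with $m_w$ on $I\cap[t-1]$. In that case the length-$(t-1)$ prefix of the reduced word of $m_w$ has two heavy children.

This prefix determines $w$, so different nodes give different vertices. Taking expectations, the number of split nodes is at most $(2/p)(2N/L)=32rN/L$. ∎

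We apply this lemma at $k$ scales. Set $L_0=8n$ and, for $j\in[k]$,
$$r_j=\log L_{j-1}+k-j+2,\qquad L_j=2^{k-j+9}\,r_j.$$
We claim that $L_j\le2^{2(k-j)+14}\ell_j(n)$. This is clear for $j=0$. If it holds for $j-1$, then
$$r_j\le3(k-j)+18+\ell_j(n)\le2^{k-j+5}\ell_j(n),$$
so it holds for $j$. In particular,
$$L_k\le2^{14}\ell_k(n).\tag{3}$$

**Lemma 10 (Safe label).** All but at most $N/4$ pulse nodes $w$ have a label $i_w$ such that
$$\nu_w(i_w,r_k)<L_k\qquad\text{and}\qquad\sum_{\substack{m\in\mathscr M_w:\ x_t(m)=i_w\\ d_w(m)>r_k}}2^{-d_w(m)}\le\frac12.\tag{4}$$

*Proof.* Discard the pulse nodes with $|\mathscr M_w|>L_0$. There are at most $N/L_0$ of each length, and so at most $N/8$ in all. Also discard those that are $(r_j,L_j)$-split for some $j\in[k]$. By Lemma 9, they number at most $N\sum_{j=1}^k2^{-(k-j)-4}\le N/8$.

At a remaining node, each scale $j$ has at most one label $i$ with $\nu_w(i,r_j)\ge L_j$. There are $k$ scales and $k+1$ labels. Hence some label $i_w$ satisfies $\nu_w(i_w,r_j)<L_j$ for every $j\in[k]$. This gives the first inequality.

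Assign each message in the sum to the least $j$ with $d_w(m)>r_j$. At most $L_0$ messages are assigned to $j=1$. Those assigned to $j\ge2$ have $d_w(m)\le r_{j-1}$, so they number fewer than $L_{j-1}$. The sum is thus at most
$$\sum_{j=1}^kL_{j-1}2^{-r_j}=\sum_{j=1}^k2^{-(k-j+2)}\le\frac12.\qquad∎$$

Call a pulse node *regular* if some label satisfies (4), and let $i_w$ be the least such label. The *rivals* at $w$ are the members of $\mathscr M_w$ with $x_t(m)=i_w$. A rival is *far* if $d_w(m)>r_k$. All of these are determined by the prefixes $x^t(m)$, so they are known before slot $t$.

### C. The attacks

Both attacks follow the node $w=B^{t-1}$. They play $\mathsf{pass}$ unless told otherwise, switch to the decoy upon capture, and give up upon seeing $\bot$.

*Attack 0.* If some message exits by silence at $w$, play $\mathsf{set}$.

*Attack 1.* At a regular node $w$, test whether $Z^{t-1}$ is strictly more likely under $x^{t-1}(m_w)$ than under $x^{t-1}(m)$ for every far rival $m$. If so, toss a fresh coin with heads probability $q=1/(32L_k)$. On heads, play $\mathsf{clear}_{i_w}$.

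### D. Proof of Theorem 3(a)

Let $\alpha_0$ be the probability that $M$ is sound and exits by silence. Let $\alpha_1$ be the probability that it is sound and exits by a pulse at a regular node. Lemmas 8 and 10 give
$$\alpha_0+\alpha_1\ge1-4\epsilon_0-\tfrac14\ge\tfrac12.$$

Whenever Attack 0 plays $\mathsf{set}$, every member of $\mathscr M_w$ other than the exiting one sends a pulse. Their outputs are unchanged. So this attack captures every message that exits by silence. If $\alpha_0\ge1/4$, Lemma 8 gives $\epsilon_1\ge1/8$ and we are done. Assume from now on that $\alpha_1\ge1/4$.

Couple Attack 1 with a passive run that always plays $\mathsf{pass}$ and has the same $M$, $v$ and noise. Evaluate the tests along the passive run. Let $H$ be the event that $M$ is sound, exits by a pulse at a regular node, and the test succeeds there. Let $K$ count the regular nodes at which $M$ is a rival and the test succeeds.

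Let $P$ and $P'$ be the laws of $Z^{t-1}$ under $m_w$ and under a rival $m$. By (2),
$$\sum_z\min\{P(z),P'(z)\}\le\sum_z\sqrt{P(z)P'(z)}\le2^{-d_w(m)}.$$
Each of the two error probabilities of their likelihood comparison is therefore at most $2^{-d_w(m)}$.

By (4) and a union bound, the test at $w$ succeeds with probability at least $1/2$ when $M=m_w$. Hence $\Pr(H)\ge\alpha_1/2\ge1/8$. Also by (4),
$$\sum_{m\text{ rival at }w}\Pr(\text{the test at }w\text{ succeeds}\mid M=m)\le L_k+\tfrac12.$$
There are at most $N$ regular nodes and each message has probability $1/N$. So $\mathbb E K\le2L_k$.

Suppose that $H$ holds, the coin at the exit node shows heads, and the coins at the $K$ counted nodes show tails. Then every earlier $\mathsf{clear}$ action meets a label other than the one it names, and changes nothing. The attacked run follows the passive run up to the exit node, where $M$ is captured.

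The coins are independent of $(H,K)$. A sound message is thus captured with probability at least
$$\mathbb E\big[\mathbf 1_H\,q(1-q)^K\big]\ge q\big(\Pr(H)-q\,\mathbb EK\big)\ge\frac q{16}.$$
Lemma 8 and (3) now give
$$\epsilon_1\ge\frac q{32}=\frac{2^{-10}}{L_k}\ge\frac{2^{-24}}{\ell_k(n)}.\qquad∎$$

## V. Guarded pulses (Corollary 4)

We now arrange the labels around one pulse so that every $\mathsf{clear}$ action is risky.

*Step 1: Blocks.* Fix an integer $T\ge2$. Put $n_{-1}=1$ and, for $j=0,\dots,k$,
$$G_j=2^jT\lambda^{n_{j-1}-1},\qquad n_j=G_jn_{j-1}.$$
A *frame* has $n_k$ slots. For $-1\le j\le k$, cut it into consecutive intervals of length $n_j$, called *level-$j$ blocks*. For $j\ge0$, each level-$j$ block consists of $G_j$ blocks of level $j-1$.

*Step 2: Signals.* The *guarded pulse* at position $g\in[n_k]$ sends $\star$ in slot $g$. In any other slot $t$, it sends the least $j\ge0$ such that $t$ and $g$ lie in the same level-$j$ block.

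*Step 3: Protection.* To hide the pulse with $\mathsf{clear}_j$, the adversary must guess which level-$(j-1)$ block contains it. The next lemma shows that the noisy labels inside that block are too few to make this guess reliable.

**Lemma 11.** Let $g$ be uniform on $[n_k]$, independent of everything before the frame and of the adversary's coins. The probability that $B_g=0$ and the frame contains no $\bot$ is at most $2/T$.

*Proof.* Strengthen the adversary by revealing $Z_t$ after every slot. Count the uniform outputs $V_t$ under $s_0$ among its coins, and fix the coins and the past.

Before the pulse, and as long as no $\bot$ occurs, the state determines $B_t$. Hence there are functions $a_t$ on strings of labels, not depending on $g$, with the following property. If $t\le g$ and no $\bot$ has occurred before $t$, the action at $t$ is $a_t(Z^{t-1})$. Here $s_0$ counts as $\mathsf{pass}$.

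On the event in the lemma, the action at $g$ is $\mathsf{clear}_j$ for some $j$. Let $\mathscr D$ and $\mathscr D'$ be the blocks of levels $j$ and $j-1$ that contain $g$. Every slot of $\mathscr D\setminus\mathscr D'$ carries label $j$, so $\mathsf{clear}_j$ was not played there. Thus the following event occurs:

> $E_{j,g}$: the first $t\in\mathscr D$ with $a_t(Z^{t-1})=\mathsf{clear}_j$ lies in $\mathscr D'$ and is at most $g$.

This event is determined by $Z^{g-1}$.

Compare the guarded pulse with a reference input that agrees with it before $\mathscr D$ and equals $j$ throughout $\mathscr D$. The reference input depends on $g$ only through $\mathscr D$. Write $\mathsf P_{\mathscr D}$ for the resulting law of the $Z_t$. Before slot $g$, the two inputs consist of labels and differ in at most $n_{j-1}-1$ places. By (1),
$$\Pr(E_{j,g}\mid g)\le\lambda^{n_{j-1}-1}\,\mathsf P_{\mathscr D}\big(\text{the first }t\in\mathscr D\text{ with }a_t=\mathsf{clear}_j\text{ lies in }\mathscr D'\big).$$

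For fixed $\mathscr D$, the events on the right are disjoint over the $G_j$ equally likely choices of $\mathscr D'$. Averaging over $g$ gives
$$\Pr(E_{j,g})\le\lambda^{n_{j-1}-1}/G_j=2^{-j}/T.$$
Summing over $j$ proves the lemma. ∎

*Step 4: Length.* Let $\beta=\log(4\lambda)=\log(60k)$. We have $n_0=T$. For $j\ge1$, the bound $n_{j-1}\ge2^{j-1}T$ gives
$$n_j\le n_{j-1}^2\,\lambda^{n_{j-1}}\le2^{\beta n_{j-1}}.$$
Since $2\beta\le2^\beta$, it follows that $2\beta n_j\le2^{2\beta n_{j-1}}$. Therefore
$$n_k\le\mathrm{tow}_k(2\beta T).\tag{5}$$

*Proof of Corollary 4.* The lower bound is a rearrangement of Theorem 3(a).

For the upper bound, take $T=\lceil2/\epsilon\rceil\le3/\epsilon$ and send message $g\in[n_k]$ as the guarded pulse at $g$. If the received $B$-sequence has no $\bot$ and exactly one $1$, the decoder outputs the position of that $1$. Otherwise it rejects. Then $\epsilon_0=0$, and every forgery lies in the event of Lemma 11. Inequality (5) bounds the length. ∎

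## VI. Codes of positive rate (Theorem 3(b))

### A. Payload and seed

We split the message into a *payload* $\sigma\in\{0,1\}^{n'}$, where $nR\le n'\le n$, and a *seed* taking $2^{O(\log^2n)}$ values. The payload is sent first, without protection.

The seed includes a key $\kappa$ in a field $\mathbb F$ of characteristic two. We use the standard polynomial hash $h_\kappa(\sigma)=\sum_t\sigma_t\kappa^{t-1}$. The received payload $\sigma'$ is fixed before $\kappa$ affects any input. Counting roots therefore gives
$$\Pr\big(\sigma'\ne\sigma,\ h_\kappa(\sigma')=h_\kappa(\sigma)\big)\le n/|\mathbb F|.\tag{6}$$

Our error bounds will hold for each fixed payload and a uniform seed. To obtain exactly $\lceil2^{nR}\rceil$ messages, keep that many payload–seed pairs in lexicographic order, and let the decoder reject the others. At most one payload keeps only part of its seeds. This adds at most $2^{-nR+O(\log^2n)}$ to the error.

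### B. The code for $W_k$

Let
$$T=\big\lfloor\ell_k(n^{1/4})/(2\beta)\big\rfloor,\qquad\Delta=2^{\lceil(\log n)/2\rceil},\qquad|\mathbb F|=\Delta^4\ge n^2.$$
For large $n$ we have $T=\Theta(\ell_k(n))$, and (5) gives $n_k\le n^{1/4}$. The seed is $(\kappa,g_1,\dots,g_8)\in\mathbb F\times[n_k]^8$.

*Encoder.* Send the payload using $\star$ for a one and label $0$ for a zero. Write $(\kappa,h_\kappa(\sigma))$ as eight digits $d_1,\dots,d_8\in[\Delta]$. Digit $i$ gets a segment of $\Delta$ frames. Frame $d_i$ of that segment carries the guarded pulse at $g_i$, and its other frames carry label $0$. The segments use $O(n^{3/4})$ slots, so $n'\ge nR$ for large $n$.

*Decoder.* Reject if any $\bot$ occurs, or if some segment does not contain exactly one $1$. Otherwise read the payload, digits and positions. Accept if the hash is correct.

*Error analysis.* We have $\epsilon_0=0$. Condition on $(\sigma,\kappa)$ and apply Lemma 11 to each of the eight guarded pulses. The probability that the decoder accepts although one of them was hidden is at most $16/T$.

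If it accepts and none was hidden, then it has read the seed and the hash value correctly. A forgery then requires the event in (6). Hence
$$\varepsilon^{\text{no-fb}}(n,R)\le\frac{16}T+\frac1n+2^{-nR+O(\log^2n)}=O\big(1/\ell_k(n)\big).$$
Together with Theorem 3(a) and $\varepsilon^{\mathrm{fb}}\le\varepsilon^{\text{no-fb}}$, this proves Theorem 3(b). The capacity is exactly one bit, since it cannot exceed the no-adversary Shannon capacity. ∎

**Remark 12 (The number of logarithms is NP-hard to compute).** Take a graph whose smallest vertex cover has size $k+1\ge2$. Use its vertices as labels, with $U$ spreading mass $1/16$ evenly over the wrong labels. Provide one action $\mathsf{clear}_e$ per edge $e$, which gives $\bot$ when the input is an endpoint of $e$. The optimal error at rates in $(0,1)$ is again $\Theta(1/\ell_k(n))$.

For the lower bound, any single label misses some edge, so overwriting is still possible. The at most $k$ labels excluded in Lemma 10 also miss some edge, which takes the place of $i_w$. This doubles the bounds on the number of rivals, and it suffices to add one to each $r_j$ and halve $q$.

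For the upper bound, use only the labels of a smallest cover. In Lemma 11, assign each $\mathsf{clear}_e$ to an endpoint of $e$ in the cover, and take $\lambda$ to be $15$ times the number of vertices.

Determining the number of logarithms from the channel matrix is thus at least as hard as minimum vertex cover.

## VII. Conclusion

Against a causal adversary and under average error, I-overwritability forces the error of deterministic codes to be $\Omega(1/n)$. It forces nothing stronger in general, and it does not imply zero capacity. Positive capacity, in turn, says little about blocklength: a channel with $k+2$ inputs can require a tower of height $k$.

We have not characterized which I-overwritable channels have positive deterministic capacity. We also do not know whether a single finite channel can have an optimal error that vanishes more slowly than $1/\log^{(k)}n$ for every $k$.

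## Appendix A. Proof of Theorem 6(a) and (b)

We use the wait-and-overwrite attack of [1] with a corrected overshoot estimate.

Let $\pi_t$ be the no-adversary posterior of $M$ given $Y^t$, and let $\mu_t=\max_m\pi_t(m)$. Note that $\mu_0=1/N\le1/2$. For $\gamma\in(0,1/2]$, let $\tau$ be the first $t\in\{0,\dots,n\}$ with $\mu_t\ge\gamma$, or $\infty$ if there is none. Writing $\Pr_{\mathrm{na}}$ for the no-adversary law, put
$$\omega=\Pr\nolimits_{\mathrm{na}}(\tau\le n,\ \mu_\tau>1/2).$$

*The attack.* The adversary plays $s_0$ through time $\tau$. It then picks $m^*$ maximizing $\pi_\tau$ and draws $\tilde M\sim\pi_\tau$. In each later slot, it uses Definition 1 to make $f_t(m^*,Y^{t-1})$ look like $f_t(\tilde M,Y^{t-1})$.

Given $Y^\tau$, the event $M=m^*$ has probability at least $\gamma$ and is independent of $\tilde M$. On this event, $(\tilde M,Y^n)$ has the no-adversary conditional law of $(M,Y^n)$. Hence
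$$\epsilon_1\ge\gamma\,\Pr\nolimits_{\mathrm{na}}\big(\tau\le n,\ M\ne m^*,\ \hat M=M\big).$$

When $\tau=\infty$, the decoder is correct with conditional probability less than $\gamma$. So $\Pr_{\mathrm{na}}(\tau=\infty)\le\epsilon_0+\gamma$. When $\tau\le n$ and $\mu_\tau\le1/2$, we have $M\ne m^*$ with conditional probability at least $1/2$. Therefore
$$\epsilon_1\ge\gamma\Big[\tfrac12(1-\epsilon_0-\gamma-\omega)-\epsilon_0\Big].$$
Since $3\gamma/2\le1$, this gives
$$\varepsilon\ge\frac\gamma2(1-\gamma-\omega).\tag{7}$$

*Part (a).* For all $m$ and $y$, we have $\Pr_{\mathrm{na}}(M=m,Y_t=y\mid Y^{t-1})\le\mu_{t-1}$. If $\mu_{t-1}<\gamma$, each output $y$ that makes $\mu_t>1/2$ thus has conditional probability below $2\gamma$. So $\omega\le2n|\mathscr Y|\gamma$. Take $\gamma=1/(6n|\mathscr Y|)$. Then $\gamma+\omega\le1/2$, and (7) gives $\varepsilon\ge\gamma/4$.

*Part (b).* Bayes' rule gives $\mu_t\le\Lambda\mu_{t-1}$. With $\gamma=1/(2\Lambda)$ we get $\omega=0$, and (7) again gives $\varepsilon\ge\gamma/4$. ∎

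## Appendix B. The bit-flip channel: proof of Theorem 6(c)

Part (a) gives the lower bound. We construct a code without feedback that has error $O(1/n)$.

Here a *frame* is an interval that carries a word of weight one. Its pulse is *moved* if a different word of weight one is received.

**Lemma 13.** Suppose that, given the past and the adversary's coins, the pulse position is uniform on a set of $A$ slots. Then the pulse is moved with probability at most $2/A$.

*Proof.* Fix the past and the coins. Let $t_1<t_2<\cdots$ be the slots that the adversary would flip if the frame were all zero. By causality, its flips follow this schedule up to and including the true pulse. Moving the pulse requires a flip at the pulse and at most one flip before it. The pulse must therefore be at $t_1$ or $t_2$. ∎

*Code construction.* We use the payload and seed of Section VI-A. Let $A$ be the largest power of two with $34A\le(1-R)n$. Put
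$$|\mathbb F|=A^2,\qquad J=\lceil\tfrac12\log A\rceil,\qquad A_j=2^{-j}A\quad(0\le j\le J).$$
The seed consists of $\kappa\in\mathbb F$ and of $g_j\in[A_j]$ for $0\le j\le J$.

After the payload, send $\kappa$ as the pulse positions in two frames of length $A$. Then run stages $j=J,J-1,\dots,0$ in that order. Each stage is a randomized equality test, as in identification codes [12]. The tests are chained in the spirit of [10], [11].

The *record* before stage $j$ is
$$\rho_j=(h_\kappa(\sigma),g_J,\dots,g_{j+1}).$$
It takes at most $A^{J+2}=2^{O(\log^2n)}$ values. Fix a map $c_j$ from records to $[16]^{A_j}$ under which distinct records agree in at most $A_j/8$ coordinates.

Such maps exist for large $n$. By Hoeffding's inequality, a random map fails on a given pair with probability at most $e^{-A_j/128}$. Since $A_j\ge\sqrt A/2$, a union bound over pairs suffices.

Stage $j$ is a frame with slots indexed by $[A_j]\times[16]$. Its pulse is at $(g_j,\,c_j(\rho_j)_{g_j})$. All frames together use at most $2A+32A\le(1-R)n$ slots, so $n'\ge nR$. The decoder accepts exactly the codewords, and $\epsilon_0=0$.

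*Error analysis.* The receiver can compute its own version of each record from what it has received. Suppose that it differs from the true record before stage $j$. The stage is then valid for the receiver only if its pulse is moved, or if the two images under $c_j$ agree at coordinate $g_j$. For large $n$, this has conditional probability at most
$$2/A_j+1/8\le1/4.$$
Records that differ continue to differ at all later stages.

Every forgery falls into one of four cases.

1. One of the two pulses carrying $\kappa$ is moved. By Lemma 13, this has probability at most $4/A$.
2. The payload is changed but its hash under $\kappa$ is not. By (6), this has probability at most $n/A^2$.
3. The records differ before stage $J$, and all $J+1$ stages are valid. This has probability at most $4^{-(J+1)}\le1/A$.
4. For some $j$, the pulse of stage $j$ is moved so as to change $g_j$, and the remaining $j$ stages are valid. This has probability at most $\sum_{j=0}^J(2/A_j)4^{-j}\le4/A$.

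Since $A=\Theta(n)$, the total is at most $9/A+n/A^2=O(1/n)$. ∎
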